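\documentclass[aps,onecolumn,pre]{revtex4}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Two consecutive circular cumulants vanishing along a sinusoidally forced trajectory imply the Ott--Antonsen ansatz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Goldobin and Dolmatova showed that a phase distribution whose circular cumulants all vanish beyond some order obeys the Ott--Antonsen (OA) ansatz. We replace this infinite set of conditions by finite ones.
First, we consider populations driven through the first harmonic of the phase by a field that is not identically zero, with Cauchy noise or without noise. If just two consecutive cumulants $\kappa_n$ and $\kappa_{n+1}$, of any order $n\ge2$, vanish during the evolution, then the population obeys the OA ansatz.
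Second, for the same dynamics we characterize all sets of orders with this property: the corresponding Bernoulli cumulant polynomials must have no common root other than $0$ and $1$. A single cumulant of order three or higher never suffices.
Third, we consider an arbitrary distribution at one instant. Any $L$ consecutive vanishing cumulants of order at least two, wherever they lie in the series, put it within Wasserstein distance $277/\sqrt L$ of an OA state. The exponent $1/2$ is optimal, and the limit $L\to\infty$ gives the original theorem.
\end{abstract}

\maketitle

\section{Introduction}

A macroscopic description of a large ensemble usually leads to an infinite chain of equations for cumulants, which one closes by discarding some of them. It is then natural to ask which cumulants of an actual distribution can be zero. On the real line, the theorem of Marcinkiewicz~\cite{Marcinkiewicz} says that only Gaussian laws and point masses have finitely many nonzero cumulants. Its quantitative versions rest on the zeros of the moment generating function~\cite{MS,EF,DGTT,CDS}.

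For phase oscillators, the reference distribution is the wrapped Cauchy law, which underlies the Ott--Antonsen (OA) ansatz~\cite{OA}. Circular cumulants $\kappa_m$ were introduced in Ref.~\cite{Tyulkina} to measure deviations from it. Goldobin and Dolmatova~\cite{GD} derived, by an asymptotic evaluation of high-order moments, that if $\kappa_m=0$ for \emph{all} $m>N$, then the distribution is an OA state. They also observed, for standard distributions and experimental data, that the cumulants form a geometric hierarchy. Later, Cestnik and Pikovsky constructed exact truncations in other variables~\cite{CP1}. They also reduced the general evolution to three complex equations~\cite{CP2}, extending the M\"obius description of Refs.~\cite{WS,MMS}. A geometric account of the OA family in terms of M\"obius symmetry is given in Ref.~\cite{BT}.

A closure, however, discards only the finitely many higher cumulants that appear in the retained equations, and it discards them at all times. The theorem of Ref.~\cite{GD} does not cover this situation, and we know of no later result that does.

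In this paper we determine what finitely many vanishing cumulants imply. Our main result, Theorem~\ref{th:dyn}, concerns populations with nontrivial first-harmonic forcing and with Cauchy noise or no noise. It gives a necessary and sufficient condition on a set of orders for their vanishing along a trajectory to enforce the OA ansatz. Any two consecutive orders $n,n+1\ge2$ satisfy the condition. Theorem~\ref{th:stat} makes no assumption on the dynamics. It bounds the distance to the OA family in terms of one finite block of cumulants, at the optimal rate in the length of the block. It contains the theorem of Ref.~\cite{GD}, and it establishes the geometric hierarchy, as an upper bound, for every distribution. The main text gives the statements and the principal steps; the complete derivations are in the Appendices.

\section{Vanishing circular cumulants along a trajectory}

\subsection{Ott--Antonsen ansatz and the cumulant chain}

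Let $\mu$ be a probability distribution of a phase $\varphi$, and put $X=e^{i\varphi}$ and $Z_m=\langle X^m\rangle$. The circular cumulants are defined by
\begin{equation}
F(k)=\langle e^{kX}\rangle,\qquad \ln F(k)=\sum_{m\ge1}\kappa_m\frac{k^m}{m}.
\label{eq:def}
\end{equation}
The identity $F'=F\,(\ln F)'$ gives
\begin{equation}
Z_{m+1}=\sum_{j=0}^{m}\frac{m!}{(m-j)!}\,\kappa_{j+1}Z_{m-j}.
\label{eq:rec}
\end{equation}
The \emph{OA state} $\nu_a$, $|a|\le1$, is the distribution with $Z_m=a^m$. It is a wrapped Cauchy law for $|a|<1$ and a point mass for $|a|=1$. Thus $\mu$ is an OA state exactly when $\kappa_m=0$ for all $m\ge2$.

A \emph{trajectory} is a family of distributions $\mu_t$, $0\le t\le T$, with
\begin{equation}
\dot Z_m=m\big[(i\omega-\gamma)Z_m+hZ_{m-1}-h^*Z_{m+1}\big],\qquad m\ge1.
\label{eq:Z}
\end{equation}
Here $\omega(t)\in\mathbb R$ and $h(t)\in\mathbb C$ are continuous, $\gamma\ge0$, and $T>0$ may be arbitrarily small. These equations describe the oscillators $\dot\varphi=\omega+\mathrm{Im}(2he^{-i\varphi})$ with independent Cauchy noises of strength $\gamma$~\cite{TP,CP2}. Mean-field coupling is allowed, since only the realized functions $\omega(t)$ and $h(t)$ matter. In terms of cumulants (cf.~\cite{Tyulkina}),
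\begin{equation}
\dot\kappa_m=m(i\omega-\gamma)\kappa_m+h\delta_{1m}
-mh^*\Big(m\kappa_{m+1}+\sum_{j=1}^m\kappa_j\kappa_{m+1-j}\Big).
\label{eq:kappa}
\end{equation}

The forcing can be removed from this chain. For $|s|<1$, let $K_m(s)$ be the cumulants, normalized as in Eq.~(\ref{eq:def}), of $Y=X/(1-sX)$, where $X$ is distributed according to $\mu_0$. They are holomorphic in $s$. Since $\partial_sY=Y^2$, we have $\partial_s\langle e^{kY}\rangle=k\,\partial_k^2\langle e^{kY}\rangle$, and therefore
\begin{equation}
K_m'=m\Big(mK_{m+1}+\sum_{j=1}^mK_jK_{m+1-j}\Big).
\label{eq:K}
\end{equation}
The next lemma is a form of the reduction of Refs.~\cite{MMS,CP2}; its proof is recalled in Appendix~\ref{app:dyn}.

\begin{lemma}\label{lem:mob}
Every $\mu_0$ generates a unique trajectory. There are $C^1$ functions $\lambda(t)\ne0$ and $s(t)$, with $|s|<1$ and $\dot s=-h^*\lambda$, such that
\begin{equation}
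\kappa_m(t)=\lambda(t)^mK_m\big(s(t)\big),\qquad m\ge2.
\label{eq:mob}
\end{equation}
\end{lemma}

Two consequences will be used. First, if the zeros of $\kappa_m(t)$, $m\ge2$, accumulate at an instant where $h\ne0$, then $K_m\equiv0$ by the identity theorem. Second, if all $K_m$ with $m\ge2$ vanish at one point, then so do all their derivatives, by Eq.~(\ref{eq:K}). Hence a trajectory consists of OA states either at all times or at no time. In the former case we call it an \emph{OA trajectory}.

\subsection{The two-cumulant case}

Suppose that $K_3\equiv K_4\equiv0$. Equation~(\ref{eq:K}) with $m=3$ gives $K_2^2\equiv0$, and the chain then makes all higher $K_m$ vanish. More generally, if $K_{N+1},\dots,K_{2N}$ vanish and $N\ge2$, the equation with $m=2N-1$ gives $K_N\equiv0$. This elementary argument needs a number of vanishing cumulants that grows with $N$.

The condition $K_3\equiv0$ alone admits other solutions. Equation~(\ref{eq:Z}) is linear, so a mixture $p\,\nu_{a_1(t)}+(1-p)\,\nu_{a_2(t)}$ of two OA trajectories with the same forcing is a trajectory~\cite{EM,CP1}. It has $F=pe^{a_1k}+(1-p)e^{a_2k}$, whence
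\begin{equation}
\kappa_m=\frac{(a_1-a_2)^m}{(m-1)!}\,p(1-p)\,C_m(p),\qquad m\ge2.
\label{eq:mix}
\end{equation}
Here $p(1-p)C_m(p)$ is the ordinary $m$th cumulant of a Bernoulli variable, that is, the $m$th derivative of $\Lambda=\ln(1-p+pe^k)$ at $k=0$. The identity $\partial_k\Lambda=p+p(1-p)\partial_p\Lambda$ gives the classical recursion
\begin{equation}
C_2=1,\qquad C_{m+1}=\frac{\mathrm d}{\mathrm dp}\big[p(1-p)C_m\big].
\label{eq:C}
\end{equation}
Up to a change of variable these are the Eulerian polynomials. The first ones are
\[
C_3=1-2p,\qquad C_4=1-6p+6p^2,\qquad C_5=(1-2p)(1-12p+12p^2).
\]
For example, the mixture with $p=1/2$ keeps all odd cumulants $\kappa_3,\kappa_5,\dots$ equal to zero.

\subsection{Vanishing of $\kappa_m$ on an arbitrary set of orders}

Two-component mixtures turn out to decide the general question.

\begin{theorem}\label{th:dyn}
Fix $\omega$, $h$ and $\gamma$ in Eq.~(\ref{eq:Z}), with $h\not\equiv0$ on $[0,T]$. For a nonempty set $S\subset\{2,3,\dots\}$ the following are equivalent.

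(i) Every trajectory with $\kappa_m(t)=0$ for all $m\in S$ and all $t\in[0,T]$ is an OA trajectory.

(ii) The polynomials $C_m$, $m\in S$, have no common root.

Both hold for $S=\{n,n+1\}$ with any $n\ge2$. They also hold for $S=\{n,\ell+1\}$ with $\ell$ prime and $2\le n\le\ell$.
\end{theorem}

The derivation in Appendix~\ref{app:dyn} has three steps. One vanishing cumulant turns the chain~(\ref{eq:K}) into a polynomial vector field in finitely many variables, and a non-OA trajectory generates an invariant algebraic cone of this field. A cohomological argument then finds an invariant scaling orbit inside the cone. On that orbit the chain can be solved, and its solution has the form~(\ref{eq:mix}).

The condition $h\not\equiv0$ is necessary. For $h\equiv0$, a distribution with threefold symmetry keeps $\kappa_4=\kappa_5=0$ and can have $\kappa_3\ne0$.

According to Ref.~\cite{GD}, a non-OA state has infinitely many nonzero cumulants. Along a forced trajectory much more is true.

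\begin{corollary}
On a non-OA trajectory, at all but countably many of the instants where $h(t)\ne0$, the sequence $\kappa_2(t),\kappa_3(t),\dots$ has no two adjacent zeros.
\end{corollary}

Indeed, for each $n\ge2$ one of $K_n$, $K_{n+1}$ is not identically zero, by Theorem~\ref{th:dyn}. The corresponding cumulant has only isolated zeros in the set where $h\ne0$.

\subsection{A single vanishing cumulant}

For $m\ge3$ the polynomial $C_m$ has a root, so $\kappa_m\equiv0$ alone does not enforce the OA ansatz. In fact, it leaves all lower cumulants free near the OA family.

\begin{proposition}\label{pr:one}
Let $N\ge2$ and $|\kappa_1|<1$. For all sufficiently small complex $\kappa_2,\dots,\kappa_N$ there is a positive analytic probability density with these first $N$ cumulants whose trajectory has $\kappa_{N+1}(t)\equiv0$ for every choice of $\omega$, $h$ and $\gamma$.
\end{proposition}

\emph{Proof.} Solve the first $N$ equations~(\ref{eq:K}) with $K_{N+1}$ replaced by zero and with initial values $\kappa_1,\dots,\kappa_N$ at $s=0$. Call the solution $\widetilde K_m$. If $\kappa_2=\dots=\kappa_N=0$, then $\widetilde K_1=\kappa_1/(1-\kappa_1s)$ and the other components vanish. This solution is holomorphic on a disc of radius greater than one, and $\mathrm{Re}(1+2s\widetilde K_1)>0$ for $|s|=1$. By continuous dependence on the initial values, both properties persist for small $\kappa_2,\dots,\kappa_N$.

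Then $(2\pi)^{-1}\mathrm{Re}[1+2s\widetilde K_1(s)]$, with $s=e^{-i\varphi}$, is a probability density. For it, $K_1(s)=\sum_{m\ge1}Z_ms^{m-1}=\widetilde K_1(s)$. Equation~(\ref{eq:K}) gives successively $K_m=\widetilde K_m$ for $m\le N$, and then $K_{N+1}\equiv0$. Lemma~\ref{lem:mob} completes the proof. $\square$

Thus, for such initial values, the first $N$ equations~(\ref{eq:kappa}) with $\kappa_{N+1}=0$ are satisfied exactly by an actual population. By Theorem~\ref{th:dyn}, if $h\not\equiv0$, the additional demand $\kappa_{N+2}\equiv0$ leaves only OA trajectories.

\section{Circular cumulant hierarchies and gaps at a single instant}

At one instant, finitely many vanishing cumulants cannot enforce the OA ansatz exactly. For example, the uniform distribution on the $q$th roots of unity has $\kappa_m=0$ unless $q$ divides $m$. They do enforce it approximately. We use the Wasserstein distance
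\[
\dist(\mu,\nu)=\sup_u\Big|\int u\,\mathrm d\mu-\int u\,\mathrm d\nu\Big|,
\]
where $u(\varphi)$ runs over real $2\pi$-periodic functions with Lipschitz constant at most one.

\begin{theorem}\label{th:stat}
Let $\mu$ be any distribution on the circle, and put $\varepsilon=\limsup_{m\to\infty}|\kappa_m|^{1/m}$.

(a) The number $\varepsilon$ is finite, and
\begin{equation}
|\kappa_m|\le2m\,\varepsilon^{m-1}\quad(m\ge2),\qquad \dist(\mu,\nu_{Z_1})\le18\sqrt\varepsilon.
\label{eq:hier}
\end{equation}

(b) For all integers $N,L\ge1$,
\begin{equation}
\varepsilon\le\max\Big(16e\,\delta,\ \frac{32e^2}{L}\Big),\qquad
\delta=\max_{N<m\le N+L}|\kappa_m|^{1/m}.
\label{eq:block}
\end{equation}
In particular, if $\kappa_{N+1}=\dots=\kappa_{N+L}=0$, then
\begin{equation}
|\kappa_2|\le\frac{946}{L},\qquad \dist(\mu,\nu_{Z_1})\le\frac{277}{\sqrt L}.
\label{eq:gap}
\end{equation}

(c) Neither power of $L$ in Eq.~(\ref{eq:gap}) can be improved. For every $L\ge2$ there is a distribution with $\kappa_3=\dots=\kappa_{L+2}=0$ and $|\kappa_2|=1/[64(L+2)]$ whose distance from every OA state is at least $c/\sqrt L$. Here $c>0$ is an absolute constant.
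\end{theorem}

The proof is in Appendix~\ref{app:stat}. The cumulants are power sums of the reciprocal zeros of $F$, and Tur\'an's power sum method shows that a long block of small cumulants pushes all these zeros far from the origin. The constants do not depend on the position $N$ of the block. If the series is truncated at order $N$, then Eq.~(\ref{eq:gap}) holds for every $L$, so $\mu=\nu_{Z_1}$. This is the theorem of Ref.~\cite{GD}.

\section{Comparison with bounded variables on the line}

The closest earlier result on finite gaps is due to Chen, De and Servedio~\cite{CDS}. They consider a real variable $x$ of unit variance with $|x|\le B$. Using the zeros of its moment generating function, they find a nonzero cumulant, with a lower bound on its size, among the orders from $N+1$ to $(4B)^{O(N)}$.

Our proof of the first inequality in Eq.~(\ref{eq:gap}) uses only $|X|\le1$, so it applies to $X=x/B$, for which $\kappa_2=B^{-2}$. Hence a run of vanishing cumulants of $x$ has length at most $946B^2$, wherever it starts.

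The roles of positivity also differ. The theorem of Marcinkiewicz relies on the positivity of the distribution, and that of Ref.~\cite{GD} relies on the bound $|Z_m|\le1$. Once the chain~(\ref{eq:K}) is available, the implication (ii)$\Rightarrow$(i) of Theorem~\ref{th:dyn} uses neither. It is a property of the equations of motion.

\section{Populations of quadratic integrate-and-fire neurons}

Identical neurons $\dot V=V^2+I(t)$, written in the phase variable $V=\tan(\varphi/2)$, obey Eq.~(\ref{eq:Z}) with $\omega=1+I$, $h=i(I-1)/2$ and $\gamma=0$. Theorem~\ref{th:dyn} therefore applies to every continuous input $I\not\equiv1$.

The firing rate is $\pi^{-1}\mathrm{Re}\,W$, where $W=1+2\sum_{m\ge1}(-1)^mZ_m$~\cite{MPR}. In Ref.~\cite{GD}, $W$ was found to diverge when $\kappa_2\ne0$ and all higher cumulants are set to zero. No divergence arises for the states of Proposition~\ref{pr:one}, which have analytic densities. For $N=2$ these are the equal mixtures with $a_{1,2}=\kappa_1\pm\sqrt{\kappa_2}$, and
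\[
W=\frac{2(1+\kappa_1)}{(1+\kappa_1)^2-\kappa_2}-1 .
\]
To first order in $\kappa_2$ this agrees with the expansion in Ref.~\cite{GD}.

\section{Conclusion}

For the dynamics~(\ref{eq:Z}) with $h\not\equiv0$, two consecutive cumulants of order at least two can vanish identically only on the OA family. A single cumulant of order at least three can vanish on a larger family. For a general set of orders, the question is equivalent to the existence of a common root of the polynomials~(\ref{eq:C}). For any finite set this is decided by Euclid's algorithm, although we have not determined in closed form which pairs $C_n,C_m$ are coprime.

Gaussian noise and higher harmonics are outside the scope of Theorem~\ref{th:dyn}. Theorem~\ref{th:stat} still applies to them, since it concerns one distribution: a gap of length $L$ anywhere in its cumulant series confines it to an $O(L^{-1/2})$ neighborhood of the OA family.

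\appendix

\section{Derivation of the criterion for vanishing along a trajectory}
\label{app:dyn}

\subsection{Proof of Lemma~\ref{lem:mob}}

Let $v(z,t)=(i\omega-\gamma)z+h-h^*z^2$. Solutions of $\dot z=v$ satisfy
\[
\frac{\mathrm d}{\mathrm dt}|z|^2=-2\gamma|z|^2+2\,\mathrm{Re}(hz^*)(1-|z|^2),
\]
so the closed unit disc is forward invariant. The flow $g_{t,\tau}$ of this Riccati equation from time $\tau$ to time $t\ge\tau$ is thus a M\"obius map with no pole in the closed disc. The family $\mu_t=\int\nu_{g_{t,0}(X)}\,\mathrm d\mu_0$ is a trajectory.

Conversely, on any trajectory Eq.~(\ref{eq:Z}) gives $\frac{\mathrm d}{\mathrm d\tau}\int f\,\mathrm d\mu_\tau=\int vf'\,\mathrm d\mu_\tau$ for each $f$ holomorphic near the closed disc. Since $\partial_\tau g_{t,\tau}=-v\,\partial_zg_{t,\tau}$, the integral $\int g_{t,\tau}^m\,\mathrm d\mu_\tau$ does not depend on $\tau$. Hence $Z_m(t)=\int g_{t,0}^m\,\mathrm d\mu_0$, which proves uniqueness.

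Write $g_{t,0}(z)=b+\lambda z/(1-sz)$, with $\lambda\ne0$ and $|s|<1$. Substitution into $\dot z=v$ gives
\[
\dot b=v(b,t),\qquad \dot\lambda=(i\omega-\gamma-2h^*b)\lambda,\qquad \dot s=-h^*\lambda .
\]
A cumulant of order $m\ge2$ is invariant under shifts and homogeneous of degree $m$. This gives Eq.~(\ref{eq:mob}). $\square$

\subsection{Roots of $C_m$ and the implication (i)$\Rightarrow$(ii)}

The facts about $C_m$ in this subsection are classical. The polynomial $C_m$ has degree $m-2$ and has $m-2$ simple roots in $(0,1)$. Indeed, if this holds for $m$, then $p(1-p)C_m$ has $m$ simple roots in $[0,1]$. By Rolle's theorem and Eq.~(\ref{eq:C}), all $m-1$ roots of $C_{m+1}$ lie strictly between them. This also proves that $C_m$ and $C_{m+1}$ have no common root.

Expanding $\Lambda=\ln[1+p(e^k-1)]$ in powers of $p$ gives
\[
C_{\ell+1}(p)=\sum_{j=1}^{\ell}(-p)^{j-1}\sum_{r=0}^j(-1)^{j-r}\binom jr r^\ell .
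\]
Let $\ell$ be prime. Since $r^\ell\equiv r\pmod\ell$, the inner sum is divisible by $\ell$ for $j\ge2$. The constant term of $C_{\ell+1}$ is $1$, and its leading coefficient is $\pm\ell!$. Eisenstein's criterion, applied to the reversed polynomial, shows that $C_{\ell+1}$ is irreducible over $\mathbb Q$. It therefore shares no root with $C_n$ for $2\le n\le\ell$. Thus (ii) holds for both families named in Theorem~\ref{th:dyn}.

Suppose that (ii) fails, and let $p$ be a common root. Then $0<p<1$, so $p\,\nu_{a_1}+(1-p)\nu_{a_2}$ is a probability distribution. Take $a_1\ne a_2$ initially. By Eq.~(\ref{eq:mix}), the resulting trajectory has $\kappa_m\equiv0$ for $m\in S$, while $\kappa_2(0)\ne0$. So (i) fails.

\subsection{The implication (ii)$\Rightarrow$(i)}

We use the following lemma, proved in Appendix~\ref{app:cone}.

\begin{lemma}\label{lem:cone}
Let $w_1,\dots,w_r$ be positive integers, and put $E=\sum_jw_jx_j\,\partial/\partial x_j$. Let $\mathcal V\subset\mathbb C^r$ be an irreducible algebraic variety of positive dimension, invariant under the scalings $x_j\mapsto\lambda^{w_j}x_j$. If a polynomial vector field $D$ is tangent to $\mathcal V$ at its regular points, then $D(\xi)=c\,E(\xi)$ for some $\xi\in\mathcal V\setminus\{0\}$ and some $c\in\mathbb C$.
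\end{lemma}

Consider a non-OA trajectory with $\kappa_m\equiv0$ for $m\in S$. We must find a common root of the $C_m$. Since $h\not\equiv0$, we have $K_m\equiv0$ for $m\in S$. If $K_2\equiv0$, Eq.~(\ref{eq:K}) makes all higher $K_m$ vanish, which is excluded. So $2\notin S$, and we fix $n\in S$, $n\ge3$.

\emph{Step 1: a finite-dimensional vector field.} In the ring $\mathbb C[x_2,\dots,x_{n-1}]$ give $x_m$ the weight $m$. Put $P_m=x_m$ for $2\le m<n$, and $P_n=0$. Consider the relations
\begin{equation}
DP_m=m\Big(mP_{m+1}+\sum_{j=2}^{m-1}P_jP_{m+1-j}\Big),\qquad m\ge2.
\label{eq:D}
\end{equation}
For $m<n$ they define a derivation $D$, that is, a polynomial vector field, which raises weights by one. For $m\ge n$ they define $P_{n+1},P_{n+2},\dots$ recursively. Each $P_m$ is homogeneous of weight $m$.

Let $\mathbf K=(K_2,\dots,K_{n-1})$. As $K_n\equiv0$, Eq.~(\ref{eq:K}) reads $K_m'=(Dx_m)(\mathbf K)+2mK_1K_m$ for $2\le m<n$. For every polynomial $Q$ homogeneous of weight $w$, it follows that
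\begin{equation}
\frac{\mathrm d}{\mathrm ds}Q(\mathbf K)=(DQ)(\mathbf K)+2wK_1\,Q(\mathbf K).
\label{eq:chain}
\end{equation}
Apply this to $Q=P_m$ and compare Eqs.~(\ref{eq:K}) and~(\ref{eq:D}). By induction, $K_m=P_m(\mathbf K)$ for all $m\ge2$. In particular $\mathbf K\not\equiv0$, because the trajectory is not OA.

\emph{Step 2: an invariant cone.} Let $\mathcal I$ be the ideal of all polynomials $Q$ such that
\[
Q\big(\lambda^2K_2(s),\dots,\lambda^{n-1}K_{n-1}(s)\big)=0\qquad\text{for all }\lambda\in\mathbb C,\ |s|<1 .
\]
It is prime, since the holomorphic functions on a connected domain have no zero divisors. Expansion in powers of $\lambda$ shows that $\mathcal I$ is spanned by the weighted homogeneous $Q$ with $Q(\mathbf K)\equiv0$. Hence $P_m\in\mathcal I$ for $m\in S$, and $D\mathcal I\subset\mathcal I$ by Eq.~(\ref{eq:chain}).

The zero set $\mathcal V$ of $\mathcal I$ is therefore irreducible and scale invariant, and $D$ is tangent to it. It has positive dimension because $\mathbf K\not\equiv0$. Lemma~\ref{lem:cone} gives $\xi\in\mathcal V\setminus\{0\}$ with $D(\xi)=cE(\xi)$.

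\emph{Step 3: solution at $\xi$.} Put $y_m=P_m(\xi)$, so that $y_m=0$ for $m\in S$. Since $EP_m=mP_m$, Eq.~(\ref{eq:D}) becomes
\begin{equation}
c\,y_m=m\,y_{m+1}+\sum_{j=2}^{m-1}y_jy_{m+1-j},\qquad m\ge2.
\label{eq:y}
\end{equation}
If $y_2=0$, then all $y_m$ vanish, contrary to $\xi\ne0$. So $y_2\ne0$.

For the formal series $u=\sum_{m\ge2}y_mk^{m-1}$, Eq.~(\ref{eq:y}) says that $u'+u^2=cu+y_2$. The series $\Phi=\exp\sum_{m\ge2}y_mk^m/m$ therefore satisfies
\[
\Phi''=c\,\Phi'+y_2\Phi,\qquad \Phi(0)=1,\quad\Phi'(0)=0 .
\]
Let $a_1,a_2$ be the roots of $a^2=ca+y_2$. Both are nonzero.

If $a_1=a_2$, then $\Phi=(1-a_1k)e^{a_1k}$. This gives $y_m=-a_1^m\ne0$ for all $m\ge2$, contrary to $y_n=0$. Thus $a_1\ne a_2$ and $\Phi=pe^{a_1k}+(1-p)e^{a_2k}$, where $p\in\mathbb C$ satisfies $pa_1+(1-p)a_2=0$. In particular $p\ne0,1$. Equation~(\ref{eq:mix}) is a polynomial identity, so it holds for complex $p$ and gives
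\[
y_m=\frac{(a_1-a_2)^m}{(m-1)!}\,p(1-p)\,C_m(p).
\]
Hence $C_m(p)=0$ for every $m\in S$. This proves Theorem~\ref{th:dyn}. $\square$

\section{Derivation of the lemma on invariant cones}
\label{app:cone}

For equal weights and homogeneous $D$, Lemma~\ref{lem:cone} is the known fact that an invariant subvariety of a foliation of projective space by curves meets the singular set; see Ref.~\cite{Jouanolou}. We need arbitrary weights and singular $\mathcal V$, so we give a proof. It adapts Bott's vanishing argument~\cite{Bott}. We use Stokes' theorem for analytic varieties: the exterior derivative of a smooth compactly supported form has zero integral over the regular part of the variety~\cite{GH}.

Let $\dim\mathcal V=d+1$. The field $E$ is tangent to $\mathcal V$ and vanishes only at the origin. If $d=0$, any nonzero regular point serves as $\xi$. Let $d\ge1$, and suppose that $D$ and $E$ are linearly independent on $\mathcal V\setminus\{0\}$. They are then independent on an open neighborhood $U$ of this set in $\mathbb C^r\setminus\{0\}$.

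Choose a common multiple $q$ of the weights, and put
\[
H=\sum_j\big|x_j^{q/w_j}\big|^2,\qquad \phi=q^{-1}\ln H .
\]
Define two smooth $(1,0)$-forms on $U$ by
\[
\alpha_0=\partial\phi,\qquad
\alpha_1(\,\cdot\,)=\frac{(\,\cdot\,,E)\,|D|^2-(\,\cdot\,,D)\,(D,E)}{|E|^2|D|^2-|(D,E)|^2},
\]
where $(\cdot\,,\cdot)$ is the standard Hermitian product, linear in its first argument. Then
\[
\alpha_0(E)=\alpha_1(E)=1,\qquad \alpha_1(D)=0 .
\]

We use two elementary observations.

(A) If $Y$ is a holomorphic vector field and $\alpha$ is a $(1,0)$-form with $\alpha(Y)$ constant, then the contraction $\iota_Y\bar\partial\alpha=-\bar\partial[\alpha(Y)]$ is zero.

(B) On the regular part of $\mathcal V$, a form of holomorphic degree greater than $d+1-j$ is zero if it is annihilated by contraction with $j$ independent tangent vectors of type $(1,0)$.

Let $\chi=\chi_0(\phi)$, where $\chi_0'$ is smooth, nonnegative, compactly supported and not identically zero. Put
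\[
J(\alpha)=\int_{\mathcal V}\bar\partial\chi\wedge\alpha\wedge(\bar\partial\alpha)^d .
\]
The support of $\bar\partial\chi$ meets $\mathcal V$ in a compact subset of $U$. We show that $J(\alpha_1)=0$, $J(\alpha_0)=J(\alpha_1)$ and $J(\alpha_0)\ne0$, which is a contradiction.

\emph{$J(\alpha_1)=0$.} By (A), the form $(\bar\partial\alpha_1)^d$ is annihilated by both $D$ and $E$. It vanishes on $\mathcal V$ by (B).

\emph{$J(\alpha_0)=J(\alpha_1)$.} Put $\beta=\alpha_1-\alpha_0$, $\alpha_\tau=\alpha_0+\tau\beta$ and $\eta=\alpha_\tau\wedge\beta\wedge(\bar\partial\alpha_\tau)^{d-1}$. Then
\[
\frac{\partial}{\partial\tau}\big[\alpha_\tau\wedge(\bar\partial\alpha_\tau)^d\big]
=(d+1)\,\beta\wedge(\bar\partial\alpha_\tau)^d-d\cdot\bar\partial\eta .
\]
The first term has holomorphic degree $d+1$ and is annihilated by $E$, so it vanishes on $\mathcal V$. The second contributes a multiple of $\int_{\mathcal V}\bar\partial(\bar\partial\chi\wedge\eta)$. The form $\bar\partial\chi\wedge\eta$ has type $(d+1,d)$, so on $\mathcal V$ its $\bar\partial$ equals its exterior derivative. The integral is zero by Stokes' theorem. Thus $J(\alpha_\tau)$ is constant.

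\emph{$J(\alpha_0)\ne0$.} We have $\partial\bar\partial H=qH(\partial\bar\partial\phi+q\,\partial\phi\wedge\bar\partial\phi)$. By (A) and (B), $(\partial\bar\partial\phi)^{d+1}=0$ on $\mathcal V$. Hence, on $\mathcal V$,
\[
(\partial\bar\partial H)^{d+1}=(d+1)\,q\,(qH)^{d+1}\,\partial\phi\wedge\bar\partial\phi\wedge(\partial\bar\partial\phi)^d .
\]
So $J(\alpha_0)$ is a nonzero constant times
\[
\int_{\mathcal V}\chi_0'(\phi)\,H^{-d-1}\,(i\partial\bar\partial H)^{d+1}.
\]
The form $i\partial\bar\partial H$ is the pullback of a Euclidean K\"ahler form under the holomorphic map $x\mapsto(x_j^{q/w_j})_j$. This map has finite fibers, so it has rank $d+1$ on a dense open part of $\mathcal V$. The form $(i\partial\bar\partial H)^{d+1}$ is therefore nonnegative, and positive on that part. By scale invariance, $\phi$ takes every real value on $\mathcal V\setminus\{0\}$. The integral is thus positive. $\square$

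\section{Derivation of the estimates at a single instant}
\label{app:stat}

The function $F$ is entire, with $F(0)=1$ and $|F(k)|\le e^{|k|}$. Let $\rho\in(0,\infty]$ be the smallest modulus of its zeros. This is the radius of convergence of the series for $\ln F$, so $\varepsilon=1/\rho<\infty$.

\subsection{Proof of Theorem~\ref{th:stat}(a)}

On the circle $|k|=r<\rho$, the function $r-\mathrm{Re}\ln F$ is nonnegative and has mean $r$. Its $m$th Fourier coefficient has modulus $|\kappa_m|r^m/(2m)$, which is therefore at most $r$. Letting $r\to\rho$ gives the first bound in Eq.~(\ref{eq:hier}). If $\varepsilon=0$, then $\mu$ is an OA state, and parts (a) and (b) are proved. From now on $\varepsilon>0$.

Since $\dist\le\pi$, for the second bound we may assume $\varepsilon\le1/4$. Put $M=\lfloor\varepsilon^{-1/2}\rfloor$ and $a=Z_1$, and let $u$ have Lipschitz constant at most one.

Let $u_M$ be the convolution of $u$ with the Fej\'er--Korovkin kernel. This kernel is a probability density on $[-\pi,\pi]$, is a trigonometric polynomial of degree $M$, and gives $\cos\theta$ the mean $\cos[\pi/(M+2)]$. From $|\theta|\le\pi|\sin(\theta/2)|$ and the Cauchy--Schwarz inequality,
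\[
|u-u_M|\le\frac{\pi^2}{2(M+2)}\le\frac{\pi^2}{2}\sqrt\varepsilon .
\]
Also $|u_M'|\le1$.

Write $u_M=\mathrm{Re}\,f(e^{i\varphi})$, where $f$ is a polynomial of degree at most $M$, and let $\|\cdot\|$ denote the maximum modulus on the closed unit disc. Szeg\H{o}'s form of Bernstein's inequality~\cite{Szego} states that $\|\psi'\|\le M\|\mathrm{Re}\,\psi\|$ for polynomials $\psi$ of degree at most $M$. For $\psi=izf'$, the real part on the circle is $u_M'$, so $\|\psi'\|\le M$. As $\psi(0)=0$, we get $\|f'\|=\|\psi\|\le M$. The identity $\psi'=if'+izf''$ then gives $\|f''\|\le2M$. Repeated differentiation yields $\|f^{(j+1)}\|\le2M^j$ for $j\ge1$.

Consequently the polynomial
\[
G(z)=\frac{f(z)-f(a)}{z-a}=\int_0^1f'\big(a+\tau(z-a)\big)\,\mathrm d\tau
\]
satisfies $\|G^{(j)}\|\le2M^j/(j+1)$ for $j\ge1$. By linearity, Eq.~(\ref{eq:rec}) gives the cumulant identity familiar from Stein's method~\cite{Barbour}:
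\[
\langle f(X)\rangle-f(a)=\langle(X-a)G(X)\rangle=\sum_{j\ge1}\kappa_{j+1}\langle G^{(j)}(X)\rangle .
\]
Since $M\varepsilon\le\sqrt\varepsilon\le1/2$, the modulus of the sum is at most $4\sum_{j\ge1}(M\varepsilon)^j\le8\sqrt\varepsilon$. Finally, $f(a)=\int f\,\mathrm d\nu_a$. Therefore $\dist(\mu,\nu_a)\le(\pi^2+8)\sqrt\varepsilon\le18\sqrt\varepsilon$. $\square$

\subsection{Proof of Theorem~\ref{th:stat}(b)}

List the zeros of $F$, with multiplicities, so that $\rho=|z_1|\le|z_2|\le\dots$. Jensen's formula gives $r^j/|z_1\cdots z_j|\le e^r$ for all $r>0$. Taking $r=j$, we get $|z_j|\ge j/e$. Hadamard's factorization gives $\kappa_m=-\sum_jz_j^{-m}$ for $m\ge2$.

Tur\'an's second main theorem~\cite{Montgomery} states, in the case of unit coefficients, that for complex $\zeta_1,\dots,\zeta_n$ with $\max_j|\zeta_j|=1$ and any integer $M\ge0$,
\[
\max_{M<m\le M+n}\Big|\sum_{j=1}^n\zeta_j^m\Big|\ge2\Big(\frac{n}{8e(M+n)}\Big)^n .
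\]
Take $n=\lceil L/2\rceil$, $M=N+L-n$ and $\zeta_j=\rho/z_j$. If $F$ has fewer than $n$ zeros, set the remaining $\zeta_j$ equal to zero. We have $M\ge N$ and $M\ge n$. Since $8e(1+x)\le(16e)^x$ for $x=M/n\ge1$, the right-hand side is at least $2(16e)^{-M}$. Thus, for some $m$ with $M<m\le N+L$,
\[
2(16e)^{-m}\le\rho^m|\kappa_m|+\sum_{j>n}\Big(\frac{e\rho}{j}\Big)^m
\le(\rho\delta)^m+\frac{n}{m-1}\Big(\frac{e\rho}{n}\Big)^m .
\]
As $m-1\ge n$, one of the numbers $\rho\delta$ and $e\rho/n$ is at least $1/(16e)$. This proves Eq.~(\ref{eq:block}). Equation~(\ref{eq:gap}) follows from part (a), because $128e^2<946$ and $18\sqrt{32}\,e<277$. $\square$

\subsection{Proof of Theorem~\ref{th:stat}(c)}

Put $M=L+2\ge4$, $\sigma=1/(8\sqrt M)$ and $a=1-2\sigma\ge7/8$. Define
\[
r_1=a,\qquad r_{m+1}=a-\frac{m\sigma^2}{r_m}\quad(1\le m<M),\qquad r_m=r_M\quad(m>M),
\]
and set $Z_0=1$, $Z_m=r_1\cdots r_m$. Since $m\sigma^2\le1/64$ for $m\le M$, induction gives $1/2\le r_m\le a$.

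The differences $\Delta_m=r_m-r_{m+1}$ satisfy $\Delta_1=\sigma^2/r_1$ and
\[
\Delta_m=\frac{\sigma^2}{r_m}+\frac{(m-1)\sigma^2}{r_{m-1}r_m}\,\Delta_{m-1},\qquad 2\le m<M .
\]
Hence $\sigma^2\le\Delta_m\le4\sigma^2$ for $m<M$, while $\Delta_m=0$ for $m\ge M$. As $1-r_m\ge2\sigma$, for all $m\ge1$ we have
\[
Z_{m+1}-2Z_m+Z_{m-1}=Z_{m-1}\big[(1-r_m)^2-r_m\Delta_m\big]\ge0 .
\]
A convex sequence that starts at $1$ and tends to $0$ is the sequence of Fourier coefficients of an even probability density~\cite{Zygmund}. Let $\mu$ be this distribution. It satisfies $Z_{m+1}=aZ_m-m\sigma^2Z_{m-1}$ for $1\le m<M$. Comparison with Eq.~(\ref{eq:rec}) gives $\kappa_2=-\sigma^2$ and $\kappa_3=\dots=\kappa_M=0$.

Now take $m=\lfloor\sqrt M\rfloor$, so that $2m\le M$ and $1/16\le m\sigma\le1/8$. For $1\le j\le m$, the bounds on the differences give $r_{m+j}\le r_j(1-m\sigma^2)$ and $1-r_j\le2\sigma+4m\sigma^2$. Therefore
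\[
Z_{2m}\le e^{-1/256}Z_m^2,\qquad Z_m\ge1-2m\sigma-4m^2\sigma^2>\tfrac12 .
\]
For any OA state $\nu_b$, the test functions $j^{-1}\cos(j\varphi-\theta)$ show that $|Z_j-b^j|\le j\dist(\mu,\nu_b)$. It follows that
\[
\tfrac14\big(1-e^{-1/256}\big)\le Z_m^2-Z_{2m}\le2|Z_m-b^m|+|Z_{2m}-b^{2m}|\le4m\dist(\mu,\nu_b).
\]
Since $m\le\sqrt{2L}$, this proves the claim. $\square$

\begin{thebibliography}{99}

\bibitem{Marcinkiewicz} J. Marcinkiewicz, Sur une propri\'et\'e de la loi de Gauss, Math. Z. \textbf{44}, 612 (1939).

\bibitem{MS} M. Michelen and J. Sahasrabudhe, Central limit theorems and the geometry of polynomials, arXiv:1908.09020.

\bibitem{EF} A. Eremenko and A. Fryntov, Stability in the Marcinkiewicz theorem, arXiv:2106.14078.

\bibitem{DGTT} T.-C. Dinh, S. Ghosh, H.-S. Tran, and M.-H. Tran, Gaussian fluctuations for spin systems and point processes: near-optimal rates via quantitative Marcinkiewicz's theorem, arXiv:2107.08469.

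\bibitem{CDS} X. Chen, A. De, and R. A. Servedio, Testing noisy linear functions for sparsity, arXiv:1911.00911, Theorem 6.1.

\bibitem{OA} E. Ott and T. M. Antonsen, Chaos \textbf{18}, 037113 (2008).

\bibitem{Tyulkina} I. V. Tyulkina, D. S. Goldobin, L. S. Klimenko, and A. Pikovsky, Phys. Rev. Lett. \textbf{120}, 264101 (2018).

\bibitem{GD} D. S. Goldobin and A. V. Dolmatova, Ott-Antonsen ansatz is the only admissible truncation of a circular cumulant series, arXiv:1908.00230; Phys. Rev. Research \textbf{1}, 033139 (2019).

\bibitem{CP1} R. Cestnik and A. Pikovsky, Hierarchy of exact low-dimensional reductions for populations of coupled oscillators, arXiv:2108.10143.

\bibitem{CP2} R. Cestnik and A. Pikovsky, Exact finite-dimensional reduction for a population of noisy oscillators and its link to Ott-Antonsen and Watanabe-Strogatz theories, arXiv:2207.02302.

\bibitem{WS} S. Watanabe and S. H. Strogatz, Physica D \textbf{74}, 197 (1994).

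\bibitem{MMS} S. A. Marvel, R. E. Mirollo, and S. H. Strogatz, Chaos \textbf{19}, 043104 (2009).

\bibitem{BT} H. Berry and L. Trujillo, Geometric origin of exact mean-field reductions: M\"obius symmetry and the Lorentzian ansatz, arXiv:2605.23669.

\bibitem{TP} R. T\"onjes and A. Pikovsky, Phys. Rev. E \textbf{102}, 052315 (2020).

\bibitem{EM} J. R. Engelbrecht and R. Mirollo, Phys. Rev. Research \textbf{2}, 023057 (2020).

\bibitem{MPR} E. Montbri\'o, D. Paz\'o, and A. Roxin, Phys. Rev. X \textbf{5}, 021028 (2015).

\bibitem{Jouanolou} J.-P. Jouanolou, \emph{\'Equations de Pfaff alg\'ebriques}, Lecture Notes in Mathematics 708 (Springer, 1979).

\bibitem{Bott} R. Bott, Vector fields and characteristic numbers, Michigan Math. J. \textbf{14}, 231 (1967).

\bibitem{GH} P. Griffiths and J. Harris, \emph{Principles of Algebraic Geometry} (Wiley, 1978), Chap. 0, Sec. 2.

\bibitem{Szego} G. Szeg\H{o}, \"Uber einen Satz des Herrn Serge Bernstein, Schr. K\"onigsberg. Gelehrt. Ges. \textbf{5}, 59 (1928).

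\bibitem{Barbour} A. D. Barbour, Probab. Theory Relat. Fields \textbf{72}, 289 (1986).

\bibitem{Montgomery} H. L. Montgomery, \emph{Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis} (American Mathematical Society, 1994), Chap. 5.

\bibitem{Zygmund} A. Zygmund, \emph{Trigonometric Series}, 2nd ed. (Cambridge University Press, 1959), Vol. I, Chap. V, Sec. 1.

\end{thebibliography}

\end{document}
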